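# A Sharp Depth Law for Backtracking in Transformers: Minimax Risk without Capacity Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2026) bound the target risk of a Transformer on search trees from below by a depth term and a width term, each obtained from an assumption. We determine the risk of the underlying task, naming the branch that a backtracking step closes, without these assumptions. Consider traces of length $T$ with $k$ branch types and networks with $L$ layers. Let $\Lambda\ge4$ bound the Lipschitz constant of a layer with respect to the Wasserstein distance between attention measures. For every law $\nu$ of the tree depth $\chi_1\le T/4$, the minimax risk is

$$\Big(1-\frac1k\Big)\,\nu(\chi_1>L)\,\Big(1-\frac{\tilde\Lambda^L}{T}\Big)_+\qquad\text{for some }\ \frac{\Lambda}{16}\le\tilde\Lambda\le C\Lambda\log^6T .$$

Thus $L$ layers resolve exactly $L$ levels of nesting and are at chance on the next level, until $\Lambda$ reaches about $T^{1/L}$. The lower bound holds for every width, number of heads, positional encoding and mask. It covers both real-valued softmax attention and unique hard attention. Its proof rests on a switching lemma for softmax layers.

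## 1 Introduction

A language model that searches must backtrack. After a dead end it has to find the most recent branch that is still open, possibly far back in its trace. This is bracket matching, and it is natural to expect deeper trees to require deeper networks. The question we study is: *How many levels of a search tree can $L$ layers resolve, and what is the risk beyond that point?*

Earlier work points in two directions. The main theorem of Zhang et al. (2026, Theorem 2) contains the floor

$$\mathcal R(f)\ \ge\ (1-1/|\mathcal V|)\,\nu(\chi_1>\alpha_{\rm circ}L)-\epsilon$$

at every width, where $\mathcal V$ is the vocabulary. This floor follows from their Assumption 5, which postulates failure above depth $\alpha_{\rm circ}L$ for an unspecified constant $\alpha_{\rm circ}$. Their width term likewise follows from a postulated approximation lower bound. On the other side, Yao et al. (2021) match brackets of any prescribed depth with two softmax layers, using a normalization whose Lipschitz constant grows with the length. A valid floor must therefore depend on some resource besides the number of layers.

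Our main contribution is to identify such a resource, the per-layer *gain* $\Lambda$, and to prove matching risk bounds in terms of it. Every Transformer has a finite gain on inputs of a given length, so the gain is a parameter of the bound and not a hypothesis. Theorem 1 has three consequences.

First, the depth term becomes a theorem, with the exact constant $\alpha_{\rm circ}=1$. The optimal floor for one backtracking step is $1-1/k$. Under exact-match scoring it exceeds $1-1/|\mathcal V|$ on long traces.

Second, the theorem locates the point at which the depth term disappears. For fixed $L$, it persists at every width up to gain $T^{1/L}/\mathrm{polylog}\,T$, and it vanishes at gain $16T^{1/L}$.

Third, the constant multiplying the Wasserstein shift is of order one on this task, for rotary (RoPE) as well as absolute (APE) positional encodings. The order $1/T$ that Zhang et al. obtain for RoPE from their Assumption 2 does not hold here.

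## 2 Preliminaries and Measure-Theoretic Formulation

Throughout, $k\ge2$ and $T\ge4$. Logarithms are natural, and $\mathrm{TV}$ is the total variation distance.

### 2.1 Search Traces and Risk

We use the traversal alphabet of Zhang et al., written
$$\Sigma=\{\,(_c\,,\ )_c : c\in[k]\}\cup\{\omega\}.$$
The token $(_c$ enters branch $c$ and pushes $c$ on a stack. The token $)_c$ backtracks and pops $c$. The evaluation token $\omega$ leaves the stack unchanged.

A *trace* is a string in which every pop matches the top of the stack and the final stack is nonempty. Let $\mathrm{top}(z)$ be the final top label. Let $\chi_1(z)$ be the largest stack height, so the root has depth $0$.

At position $t$ a model $f$ outputs a distribution $p_t(z)$ on $[k]$. For a measure $\mu$ on traces of length $T$, the risk is the probability that the sampled backtracking step is wrong:
$$\mathcal R_\mu(f)=\mathbb E_{z\sim\mu}\big[1-p_T(z)[\mathrm{top}(z)]\big].$$
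For a law $\nu$ on $\{1,\dots,\lfloor T/4\rfloor\}$, let $\mathcal M(\nu)$ be the set of measures $\mu$ under which $\chi_1$ has law $\nu$.

### 2.2 Attention Measures and Gain

Positions are $0,\dots,T$, and position $0$ holds a start symbol. The initial state $x^0_t$ is any function of $t$ and $z_t$.

In layer $\ell$, head $h$ at position $t$ sees a fixed nonempty set of positions $u$. The model is *causal* if always $u\le t$. The head assigns scores $A_{h,t,u}$, which are arbitrary real functions of $(\ell,h,t,u,x^{\ell-1}_t,x^{\ell-1}_u)$. With $\alpha$ the softmax of these scores, its *attention measure* is
$$\sum_u\alpha_u\,\delta_{(u,\,x^{\ell-1}_u)}.$$
The state $x^\ell_t$ is any function of $x^{\ell-1}_t$ and the attention measures at $t$. The output $p_t$ is any function of $x^L_t$. States may have any dimension, and a layer may have any finite number of heads.

**Definition 1 (Gain).** A model has *gain at most* $\Lambda\ge1$ if there are $[0,1]$-valued pseudometrics $d^\ell_t$ on its states, and a probability vector $(\lambda_h)$ on the heads of each layer, with the following properties. For all $z,z'\in\Sigma^T$, write $d^\ell_t$ for the distance between $x^\ell_t(z)$ and $x^\ell_t(z')$, and mark quantities computed on $z'$ with a prime. Then:

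- **(G1)** $|A_{h,t,u}-A'_{h,t,u}|\le d^{\ell-1}_t+d^{\ell-1}_u$ whenever the right side is less than $1$.
- **(G2)** $d^\ell_t\le\Lambda\big(d^{\ell-1}_t+\sum_h\lambda_hW_{h,t}\big)$, where
$$W_{h,t}=\mathrm{TV}(\alpha,\alpha')+\sum_u\min(\alpha_u,\alpha'_u)\,d^{\ell-1}_u .$$
- **(G3)** $\mathrm{TV}(p_t,p'_t)\le d^L_t$.

We write $\mathcal F_{L,\Lambda}$ for the class of $L$-layer models of gain at most $\Lambda$.

The quantity $W_{h,t}$ is the Wasserstein-1 distance between the two attention measures when distinct positions are at distance $1$. Conditions (G1) and (G3) fix the unit of distance, and (G2) says that a layer is $\Lambda$-Lipschitz in that unit. Since (G1) is local, scores may be arbitrarily large.

**Lemma 1 (Gain of Standard Architectures).**

*(a) Suppose states lie in a normed space and $x^\ell_t=F\big(x^{\ell-1}_t+\sum_h\sum_u\alpha_{h,t,u}V_h(x^{\ell-1}_u)\big)$. Let $B_A,B_V,B_F\ge1$ be such that, in every layer:*

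- *the scores are $B_A$-Lipschitz in each state, and the readout is $B_A$-Lipschitz into $\mathrm{TV}$;*
- *$V_h$ is $v_h$-Lipschitz and bounded in norm by $v_h$, where $\sum_hv_h=B_V$;*
- *$F$ is $B_F$-Lipschitz.*

*Then the gain is at most $2B_AB_VB_F$.*

*(b) A network with $H$ unique-hard-attention heads per layer, with ties broken by position and with arbitrary scores and position-wise maps, is equivalent to a model of gain at most $2H$.*

*Proof Sketch.* Use the metric $\min(1,B_A\|x-x'\|)$ in (a) and the discrete metric in (b). See Appendix A.1.

Positional encodings do not enter the bound in (a). APE changes only the initial states, RoPE applies isometries, and relative biases add terms that do not depend on the states. For a pre-normalized Transformer, the bound is polynomial in the width, the number of heads, the weight norms and the inverse of the normalization's stabilizing constant. The discrete metric also shows that every model has some finite gain, because $\Sigma^T$ is finite.

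## 3 Theoretical Limits of Depth and Gain

We show that a layer can resolve one level of nesting, and then that a layer of small gain cannot resolve more.

### 3.1 One Level per Layer

**Lemma 2 (Bounded-Stack Construction).** *For $L\ge1$, $\Lambda\ge4$ and $0<\varepsilon<1$ there is a causal $f^*\in\mathcal F_{L,\Lambda}$ whose loss is at most $\varepsilon$ on every trace with $\chi_1\le L$, and at most*
$$\Big(1-\frac1k\Big)\Big(1-\frac{(\Lambda/16)^L}{T}\Big)_++\varepsilon$$
*on every trace. It uses dot-product softmax attention and ReLU position-wise maps. It can be built with APE, RoPE or a learned relative bias.*

*Proof Sketch.* A stack of capacity $j+1$ is determined by the stack of capacity $j$ and its last overflow or underflow, which one head retrieves. Further heads widen a window of raw tokens by a factor of order $\Lambda$ per layer. See Appendix A.2.

### 3.2 Layer Collapse under Random Projections

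Identify a point of $\{0,1\}^E$ with a subset of $E$, and fix an integer $b\ge4$. The *$b$-depth* of a decision tree is the largest number of queries it makes on an input of size less than $b$. A tree *separates* two inputs if they reach different leaves.

**Definition 2 (Tree Cover).** A function $d$ on pairs of subsets of $E$ is *$(r,s,\xi)$-covered* if there is a random decision tree $\tau$, always of $b$-depth at most $s$, such that
$$d(x,x')\le r\Pr[\tau\text{ separates }x,x']+\xi\qquad\text{for all }x,x'\subseteq E .$$

Now let $E=V\times[N]$, and call $\{v\}\times[N]$ the *block* of $v$. Draw independent uniform *pointers* $\pi(v)\in[N]$. For $y\subseteq V$ put
$$\Pi=\{(v,\pi(v)):v\in V\},\qquad Py=\{(v,\pi(v)):v\notin y\}.$$
Thus $v\in y$ exactly when $Py$ has no element in the block of $v$.

**Lemma 3 (Layer Collapse).** *Fix a model of gain at most $\Lambda$ and a map $Z$ from subsets of $E$ to $\Sigma^T$. Suppose that for every $t$ the function $d^{\ell-1}_t(Z(x),Z(x'))$ is $(r,s,\xi)$-covered, where $r,s\ge1$ and $\xi\le1/8$. Let $N\ge3200\,b^4rs$. Then, with probability at least $1-5(T+1)^2e^{-b/2}$ over $\pi$, every function $d^\ell_t(Z(Py),Z(Py'))$ is*
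$$\big(12\Lambda,\ \ 4b^2,\ \ 24\Lambda(\xi+re^{-b/2})\big)\text{-covered}.$$

*Proof Sketch.* Querying the heavy variables of a cover determines each score to within $1/2$. Softmax attention with these coarse scores is an average of hard attentions with Gumbel-perturbed scores. A switching lemma turns each hard attention into a shallow tree. The remaining dependence on the input is charged to the cover of the selected key. See Appendix B.

The new parameters $12\Lambda$ and $4b^2$ do not depend on $r$ and $s$. Each layer therefore costs a single factor of $\Lambda$ in trace length, which is what makes the threshold $T^{1/L}$ sharp.

### 3.3 The Backtracking Bottleneck

From now on, $b=\lceil10\log T\rceil$ and $\Gamma=(10^6\Lambda b^6)^L$.

**Lemma 4 (Depth Bottleneck).** *Let $\Gamma\le n\le T$. There is an explicit random trace $w$ of length $n$, depth at most $L+1$ and final stack height $1$ with the following property. For every $f\in\mathcal F_{L,\Lambda}$, all fixed strings $w_-,w_+$ of total length $T-n$, and every position $t$,*
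$$\mathbb E\ p_t(w_-\,w\,w_+)[\mathrm{top}(w)]\ \le\ \frac1k+\frac\Gamma n .$$

*Proof Sketch.* The trace serializes many NOR trees of height $L$. Exactly one has value $1$, and it leaves one bracket open. The leaves are generated from the roots by $L$ projections, and each projection collapses one layer. What remains is a shallow decision tree on the roots, which rarely finds the right one. See Appendix C.1.

## 4 The Main Bound

Let $C=4\cdot10^6\cdot11^6$ and $\Delta=(C\Lambda\log^6T)^L/T$. Since $b\le11\log T$, we have $\Delta\ge4\Gamma/T$.

**Theorem 1 (The Minimax Risk of Backtracking).** *Let $L\ge1$ and $\Lambda\ge4$, and let $\nu$ be any law on $\{1,\dots,\lfloor T/4\rfloor\}$. There is an explicit $\mu\in\mathcal M(\nu)$ such that every $f\in\mathcal F_{L,\Lambda}$ satisfies*
$$\mathcal R_\mu(f)\ \ge\ \Big(1-\frac1k\Big)\,\nu(\chi_1>L)\,\Big(1-\frac{(C\Lambda\log^6T)^L}{T}\Big)_+ . \tag{LB}$$
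*For every $\varepsilon>0$ there is a causal $f^*\in\mathcal F_{L,\Lambda}$, independent of $\nu$, such that every $\mu\in\mathcal M(\nu)$ satisfies*
$$\mathcal R_\mu(f^*)\ \le\ \Big(1-\frac1k\Big)\,\nu(\chi_1>L)\,\Big(1-\frac{(\Lambda/16)^L}{T}\Big)_++\varepsilon . \tag{UB}$$

*Proof Sketch.* Integrate Lemmas 4 and 2 against $\nu$. Appendix C contains the proofs of the theorem and its corollaries.

**The form of the bound.** The target measure in (LB) has to be chosen, because a constant predictor solves a point mass of any depth. There is no separate width term, because $f^*$ reaches any $\varepsilon$ at one fixed width when $\chi_1\le L$.

**Corollary 1 (The Exact Depth Threshold).** *Fix $D$ and a law $\nu$ on $\{1,\dots,D\}$. For each large $T$ there is a single $\mu\in\mathcal M(\nu)$ such that*
$$\inf_{f\in\mathcal F_{L,\Lambda}}\mathcal R_\mu(f)=\Big(1-\frac1k\Big)\nu(\chi_1>L)-o(1)\qquad(T\to\infty),$$
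*uniformly over $L\ge1$ and $4\le\Lambda\le T^{1/D}$.*

**Corollary 2 (The Required Number of Layers).** *Let $1\le D\le T/4$ and $\Lambda>16$. Let $L^*$ be the least $L\ge1$ for which some $f\in\mathcal F_{L,\Lambda}$ has loss at most $1/4$ on every trace of depth at most $D$. Then*
$$\min\Big\{D,\frac{\log(T/2)}{\log(C\Lambda\log^6T)}\Big\}\le L^*\le\min\Big\{D,\Big\lceil\frac{\log T}{\log(\Lambda/16)}\Big\rceil\Big\}.$$

The *exact-match loss* is $1-\prod_tp_t(z)[\mathrm{top}(z_1\cdots z_t)]$. The product runs over $t=T$ and over all $t$ for which $z_{t+1}$ is a closing bracket.

**Corollary 3 (The Exact-Match Floor).** *For every integer $j\ge1$ there is $\mu\in\mathcal M(\nu)$ on which every causal $f\in\mathcal F_{L,\Lambda}$ has exact-match risk at least*
$$\nu(\chi_1>L)\,\big(1-(1/k+j\Delta)^j\big).$$

If $k^j>|\mathcal V|$ and $\Delta$ is small enough, this gives the depth term of Zhang et al. with $\alpha_{\rm circ}=1$, with $\epsilon=0$, and with a larger constant.

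For the shift term, let the projection $\Phi$ record the maximum, mean and standard deviation of the stack heights. It may also record any coordinates that depend only on the numbers of opening, closing and evaluation tokens, such as the volume and the transition rates. Write $W_1(\mu,\mu')$ for the Euclidean Wasserstein-1 distance between $\Phi_\#\mu$ and $\Phi_\#\mu'$.

**Corollary 4 (The Shift Constant Is of Order One).** *If $\mu_{\rm src}$ is supported on $\chi_1\le L$, then every target satisfies*
$$\mathcal R_{\mu_{\rm tgt}}(f^*)\le(1-1/k)\,W_1(\mu_{\rm src},\mu_{\rm tgt})+\varepsilon .$$
*Conversely, if $\Delta<1$, there are such a source and a target with $W_1(\mu_{\rm src},\mu_{\rm tgt})\le3$ and*
$$\mathcal R_{\mu_{\rm tgt}}(f)\ge(1-1/k)(1-\Delta)\qquad\text{for all }f\in\mathcal F_{L,\Lambda}.$$

On this pair, a bound $\mathcal R_{\mu_{\rm tgt}}\le\mathcal R_{\mu_{\rm src}}+K_fW_1+2\epsilon$ forces
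$$3K_f+2\epsilon\ \ge\ (1-1/k)(1-\Delta)-\mathcal R_{\mu_{\rm src}}(f).$$
By Lemma 2, the source risk can be made arbitrarily small with RoPE.

## 5 Related Work

**Transformers and Dyck languages.** Hahn (2020) proved limitations of hard attention and of Lipschitz soft attention on Dyck languages of unbounded depth. Hahn and Rofin (2024) relate the sensitivity of a Transformer to the blowup of its layer normalization. Yao et al. (2021) recognize depth $D$ with $D+1$ hard-attention layers that attend in both directions. The idea of resolving one level per layer is theirs, and Lemma 2 is a causal variant. Bhattamishra et al. (2024) prove a width lower bound for one layer at depth two. To our knowledge, Theorem 1 is the first result that gives the exact nesting depth resolved by $L$ softmax layers, or the sharp gain at which this limit ends.

**Depth hierarchies.** Bounded-depth bracket languages witness the strictness of the dot-depth hierarchy (Brzozowski and Knast, 1978). Yang, Chiang and Angluin (2024) and Yang, Cadilhac and Chiang (2025) obtain depth hierarchies for masked hard-attention and fixed-precision Transformers. These concern exact recognition over all lengths. Hao et al. (2022) place unique hard attention in $\mathrm{AC}^0$. Chen, Peng and Wu (2024) show that $L$-layer decoders fail on a composition task when the product of heads, head dimension and precision is at most $T^{2^{-4L}}$. Their result and ours restrict different resources. Ours is an average-case bound and requires no limit on width or precision and no causal mask.

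**Random projections and attention measures.** Lemma 7 below adapts the switching lemma of Håstad (1986) and the encoding proof of Razborov (1995). Removing one level per random projection follows Rossman, Servedio and Tan (2015). Ding (2026) collapses top-$k$ sparse attention layers with a switching lemma, whereas Lemma 3 treats dense softmax layers with continuous states. Our input distribution is the classical hard distribution for game trees (Saks and Wigderson, 1986). Ambainis et al. (2020) embed iterated promise functions in Dyck words of bounded height to prove quantum query lower bounds. Wasserstein regularity of attention is studied by Castin, Ablin and Peyré (2024).

## 6 Conclusion and Limitations

Up to polylogarithmic factors in the gain, the minimax risk of backtracking depends on two quantities: the target mass above depth $L$, and the ratio $\Lambda^L/T$. Width and positional encoding cannot lower the floor except by raising the gain.

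**Limitations and future work.** The constants are large, so (LB) is vacuous at short contexts such as $T=1024$. A gap of order $\log^6T$ per layer remains. The construction behind (UB) uses large scores and large width, so we claim tightness for $\mathcal F_{L,\Lambda}$ and not for its norm-bounded subclass. The loss concerns backtracking steps on a given trace, without additional scratch tokens.

**Decoding.** Our risk refers to the model's output distribution. It also covers greedy decoding with a logit margin $\gamma$. To see this, output the best label with probability $\min(1,\mathrm{gap}/\gamma)$ and a uniform label otherwise, where the gap is between the two largest logits. This readout is $(2/\gamma)$-Lipschitz from the sup norm to $\mathrm{TV}$, so Lemma 1(a) applies. If a final margin-free argmax is not charged to the gain, no floor holds at all widths, since the most likely label of $f^*$ is correct on every trace.

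## Appendix A. Proofs of the Gain and Construction Results

### A.1 Proof of Lemma 1

(a) Take $d=\min(1,B_A\|x-x'\|)$ and $\lambda_h=v_h/B_V$. Conditions (G1) and (G3) are immediate. We have
$$\|V_h(x_u)-V_h(x'_u)\|\le v_h\min(2,\|x_u-x'_u\|)\le2v_hd^{\ell-1}_u.$$
Splitting off the common mass $\min(\alpha_u,\alpha'_u)$ shows that the output of head $h$ changes by at most $2v_hW_{h,t}$. If $d^{\ell-1}_t=1$, then (G2) is trivial. Otherwise
$$d^\ell_t\le B_F\Big(d^{\ell-1}_t+2B_AB_V\sum_h\lambda_hW_{h,t}\Big),$$
which gives (G2).

(b) There are finitely many inputs. We can therefore break ties by a small positional term and scale the scores so that the selected position always has softmax weight at least $3/4$. Let the update read the heaviest atom of each attention measure. With the discrete metric, (G1) and (G3) hold. Moreover,

$$\text{if the selected position or its state changes, then }W_{h,t}\ge\tfrac12. \tag{1}$$

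Indeed, a change of position gives $\mathrm{TV}(\alpha,\alpha')\ge1/2$, and a change of state at the same position contributes at least $3/4$ to the sum in $W_{h,t}$. The new state changes only if the old state or a selected atom does. Hence (G2) holds with $\lambda_h=1/H$ and $\Lambda=2H$. ∎

### A.2 Proof of Lemma 2

**Bounded stacks.** Let $S_j(t)$ be the content, after $z_1\cdots z_t$, of an initially empty stack of capacity $j$. A push beyond the capacity discards the bottom label, which we call an *overflow* of that label. A pop of the empty stack does nothing, which we call an *underflow*. Both are *events*. Pops ignore labels, so $S_j$ is defined on all strings. On a trace, $S_j(t)$ is a top segment of the true stack, and it is the whole stack if $\chi_1\le j$.

We claim that $S_{j+1}(t)$ is $S_j(t)$ with a label $c$ placed underneath if the last event of $S_j$ up to time $t$ was an overflow of $c$, and that $S_{j+1}(t)=S_j(t)$ otherwise. This follows by induction on $t$:

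- A step that is not an event of $S_j$ acts identically on the tops of both stacks and leaves the extra cell alone.
- An overflow writes the discarded label into the extra cell.
- An underflow empties the extra cell.

**The network.** Let $g=\lfloor\Lambda/4\rfloor\ge\Lambda/8$. Put $g_\ell=g$ for $\ell<L$ and $g_L=\lceil T/g^{L-1}\rceil$. For $\ell<L$, the state at $t$ is a one-hot *code* of $S_\ell(t-1)$ and of the last $g^\ell$ tokens up to $t$. Positions $\le0$ count as start symbols and have empty stacks.

In layer $\ell$, call $u$ *flagged* if $u=0$ or $z_u$ causes an event of $S_{\ell-1}$. The code at $u$ determines the flag and the event. The layer has the following causal heads, each of which copies codes.

- A *stack head* has score $B\big(2T\,\mathrm{flag}(u)-(t-u)-4T\,\mathbf 1[u=t]\big)$. For $t\ge1$ it selects the last flagged $u<t$.
- For $0\le j<g_\ell$, a *window head* has score $-B|t-u-jg^{\ell-1}|$. It selects $\max(0,t-jg^{\ell-1})$.

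Choose $B$ so that each selected position has weight at least $3/4$. A ReLU network can round the head outputs to the selected codes and apply a lookup table. By the claim, these codes and the code at $t$ determine the next code. In layer $L$ they determine $S_L(t)$ and the whole prefix.

Let $\kappa=\min(1,g/g_L)$. If $S_L(t)$ is nonempty, the network outputs its top label. Otherwise it outputs
$$(1-\kappa)\,\mathrm{Unif}[k]+\kappa\,\delta_{\mathrm{top}(z_1\cdots z_t)},$$
with $\mathrm{top}=1$ on strings that are not traces. Finally it mixes in the uniform law with weight $\varepsilon$, so that the logits are finite.

Either $g_L=1$ or $g_L\le2T/g^{L-1}$. Hence $\kappa\ge\min(1,(\Lambda/16)^L/T)$, and the loss bounds follow.

**The gain.** Use the discrete metric on codes for $\ell<L$, and let $d^L_t=\mathrm{TV}(p_t,p'_t)$. Then (G1) and (G3) hold. Give the stack head weight $1/2$ and each window head weight $1/(2g_\ell)$.

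If the code at $t$ or the code selected by the stack head changes, the right side of (G2) is at least $\Lambda/4\ge1$ by (1). If only codes selected by window heads change, it is at least $\Lambda/(4g_\ell)\ge g/g_\ell$. For $\ell<L$ this equals $1$. For $\ell=L$, the stack $S_L(t)$ is unchanged, so the output moves by at most $\kappa\le g/g_L$. Thus (G2) holds.

**Positional encodings.** Every score has the form $\varphi(t-u)+c\cdot\mathrm{flag}(u)$, and the flag is linear in the code. A learned relative bias realizes this directly. APE with one-hot positions realizes $\varphi$ as a bilinear form. For RoPE with $T+1$ frequencies $\theta_j$ that are distinct modulo $2\pi$, Vandermonde interpolation writes any real function of $t-u\in\{0,\dots,T\}$ as $\mathrm{Re}\sum_ja_je^{\mathrm i\theta_j(t-u)}$. Apply this to $\varphi$ and to the constant $c$. ∎

## Appendix B. Proofs of the Layer Collapse Results

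We keep the notation of Section 3.2. Trees never repeat a query along a path. When trees are run in succession, known answers are reused.

For a tree $\tau$ on $E$, let $\tau\circ P$ be the tree on $V$ that simulates $\tau$ on $Py$. It answers $0$ outside $\Pi$, and it queries $v$ when $\tau$ asks for $(v,\pi(v))$. It separates $y,y'$ exactly when $\tau$ separates $Py,Py'$.

### B.1 Projection of Trees and Covers

**Lemma 5 (Tree Shrinkage).** *If $\tau$ has $b$-depth at most $s\le N/6$, then $\tau\circ P$ has depth less than $b$ with probability at least $1-e^{-b}$.*

*Proof.* Suppose that on some $x\subseteq\Pi$ the tree queries $b$ elements of $\Pi$. Before the $b$-th such query it has received fewer than $b$ ones. The path up to that query is therefore also followed on an input of size less than $b$, so it has length at most $s$.

Specify the times of these $b$ queries and their answers. There are at most $(2s)^b$ specifications. All other answers on the path are $0$, so a specification determines $b$ distinct elements of $E$ without reference to $\pi$. They all lie in $\Pi$ with probability at most $N^{-b}$. The union bound gives $(2s/N)^b\le e^{-b}$. ∎

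**Lemma 6 (Anchors).** *Let $d$ be $(r,s,\xi)$-covered with $r,s\ge1$. Let $R=4b^2rs$ and $N\ge6R$. There is a tree $\sigma$ on $E$, independent of $\pi$, of depth at most $R$ and with at most $b$ ones on each path, for which the following holds with probability at least $1-4e^{-b/2}$. Write $K(x)$ for the set of ones that $\sigma$ finds on $x$.*

*(a) $d(x,K(x))\le1/4+\xi$ for all $x\subseteq\Pi$.*

*(b) There is a random tree $\tau'$ on $V$ of depth at most $2b$, which starts by running $\sigma\circ P$, such that for all $y,y'$,*
$$\min\big(1,d(Py,Py')\big)\le\Pr[\tau'\text{ separates }y,y']+\xi+re^{-b/2}.$$

*Proof.* Let $\tau$ be the covering tree, and let $\theta=1/(4b)$. For $|K|<b$ and $i\in E$ put
$$a_K(i)=r\Pr[\tau\text{ queries }i\text{ on input }K].$$
Then $\sum_ia_K(i)\le rs$. Call $i$ *$K$-heavy* if $a_K(i)\ge\theta$, and *$K$-light* otherwise. At most $R/b$ elements are $K$-heavy.

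The tree $\sigma$ starts with $K=\emptyset$ and queries the unqueried $K$-heavy elements in a fixed order. On receiving a one, it adds that element to $K$ and continues with the new $K$. It stops when $|K|=b$ or when all $K$-heavy elements have been queried. Its depth is at most $R$.

Call a sequence of distinct elements $i_1,\dots,i_j$, with $0\le j<b$, a *chain* if each element is heavy for the set of its predecessors. There are at most $(R/b)^j$ chains of length $j$, and each lies in $\Pi$ with probability at most $N^{-j}$. For a chain with element set $K$, let $X_K$ be the sum of $a_K(i)$ over the $K$-light $i\in\Pi\setminus K$.

Conditionally on $K\subseteq\Pi$, the variable $X_K$ is a sum of independent terms in $[0,\theta]$, one for each block not meeting $K$. Its mean is at most $rs/N\le\theta/6$. Since $e^a\le1+2a$ on $[0,1]$, we get $\mathbb E\,e^{X_K/\theta}\le e^{1/3}$. So $X_K>1/4=b\theta$ has conditional probability at most $e^{1/3-b}$.

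Consider three events.

1. Every chain in $\Pi$ has $X_K\le1/4$. This fails with probability at most $e^{1/3-b}\sum_{j\ge0}6^{-j}\le2e^{-b}$.
2. The tree $\sigma\circ P$ has depth less than $b$. By Lemma 5, this fails with probability at most $e^{-b}$.
3. $\Pr_\tau[\tau\circ P\text{ has depth at least }b]\le e^{-b/2}$. By Lemma 5 and Markov's inequality, this fails with probability at most $e^{-b/2}$.

Assume that all three hold. Let $x\subseteq\Pi$ and $K=K(x)$. By event 2, $|K|<b$. Hence $K$ is the set of a chain, and $\sigma$ has queried every $K$-heavy element. It follows that $x\setminus K$ consists of $K$-light elements of $\Pi\setminus K$.

Let $\mathcal B_K$ be the set of trees that query a $K$-light element of $\Pi\setminus K$ on input $K$. A tree outside $\mathcal B_K$ does not separate $x$ from $K$. Also $r\Pr[\tau\in\mathcal B_K]\le X_K\le1/4$. This proves (a).

For (b), let $\tau'$ run $\sigma\circ P$, which reveals $K$. It then selects each $\tau_0\in\mathcal B_K$ for which $\tau_0\circ P$ has depth less than $b$ with probability $r\Pr[\tau=\tau_0]$, and runs $\tau_0\circ P$. These probabilities sum to at most $1/4$. With the remaining probability it stops.

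If $\sigma$ separates $Py,Py'$, then $\tau'$ always separates $y,y'$. Otherwise the two inputs share $K$, and only trees in $\mathcal B_K$ can separate them. By event 3,
$$r\Pr[\tau\text{ separates }Py,Py']\le\Pr[\tau'\text{ separates }y,y']+re^{-b/2}.$$
This proves (b). ∎

### B.2 A Switching Lemma

A *term* is a pair $Q=(Q^+,Q^-)$ of disjoint subsets of $E$. It is satisfied by $x$ if $Q^+\subseteq x$ and $Q^-\cap x=\emptyset$.

**Lemma 7 (Pointer Switching).** *Fix an ordered list of terms with $|Q^+|\le b$ and $|Q^-|\le R$, such that every $x$ satisfies some term. Let $N\ge400\,b^2R$. With probability at least $1-e^{-b}$, there is a tree on $V$ of $b$-depth at most $3b^2$ that determines, for every $y$, the first term satisfied by $Py$.*

*Proof.* **The tree.** Call $Q$ *live* if $Q^+\subseteq\Pi$. Querying block $v$ reveals whether $(v,\pi(v))\in Py$. Call $Q$ *refuted* if a revealed bit contradicts it.

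The tree works in rounds. In each round it takes the first live unrefuted term $Q$ and queries all unqueried blocks that meet $Q^+$, in a fixed order. Then:

- If $Q$ is now refuted, the round ends.
- Otherwise, if some element of $Q^-\cap\Pi$ lies in an unqueried block, the tree queries the block of the first such element, and the round ends. We call this element a *hit*.
- Otherwise the tree stops, and $Q$ is the first satisfied term.

A round makes at most $b+1$ queries. A round of the first kind reveals a new element of $y$. So if $|y|<b$ and the run has fewer than $b$ hits, it has fewer than $2b$ rounds and at most $3b^2$ queries. Call $\pi$ *bad* if some run with $|y|<b$ has at least $b$ hits. It remains to bound the probability that $\pi$ is bad.

**The encoding.** For each bad $\pi$, fix such a run and cut it after the $b$-th hit. It has fewer than $2b$ rounds, at most $2b^2$ non-hit queries, and at most $3b^2$ queries in all. The *advice* of $\pi$ consists of the times at which an element of $y$ was revealed, together with the index of each hit within its set $Q^-$. The number of possible advice strings is at most
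$$R^b\sum_{j\le b}\binom{3b^2}{j}\le(3ebR)^b.$$

Now erase each pointer of $\pi$ independently with probability $1/b$. A decoder receives the remaining partial map and an advice string. It replays the rounds, judging liveness and refutation by its current partial map and taking the answers from the advice. Whenever the current term survives the queries to $Q^+$, the decoder reads a hit from the advice and adds it to its partial map. It outputs the first $b$ hits, and it fails if some step is undefined.

The decoder *succeeds* if its outputs lie in $\Pi$ and in distinct erased blocks. Given the partial map, the erased pointers are independent and uniform. So for each fixed advice string, the decoder succeeds with probability at most $N^{-b}$.

Let $\pi$ be bad. Suppose the $b$ hit blocks of its cut run are erased and the other queried blocks are not. This has probability at least
$$b^{-b}(1-1/b)^{2b^2}\ge(16b)^{-b}.$$
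We show by induction on the rounds that the decoder, given the advice of $\pi$, then reproduces the run and so succeeds.

At the start of a round it knows the pointers of all blocks queried so far, so it identifies the refuted terms correctly. Its partial map is contained in $\pi$, so every term that it considers live is live. Finally, it considers the true term $Q$ of the round live. Indeed, each block meeting $Q^+$ is either the block of an earlier hit, which has been restored, or is queried as a non-hit in this or an earlier round, and so was not erased. Hence the decoder selects $Q$.

Comparing the two estimates gives
$$\Pr[\pi\text{ is bad}]\le(16b)^b\Big(\frac{3ebR}{N}\Big)^b\le\Big(\frac{48e}{400}\Big)^b\le e^{-b}.\qquad∎$$

### B.3 Proof of Lemma 3

We regard all quantities as functions of $x\subseteq E$ through $Z$. The function $d_{tu}=d^{\ell-1}_t+d^{\ell-1}_u$ is $(2r,s,2\xi)$-covered: choose one of the two covering trees by a fair coin.

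Apply Lemma 6 to every pair $(t,u)$, with $R=8b^2rs$. Note that $N\ge400b^2R$. We obtain $\sigma_{tu}$, $K_{tu}$ and $\tau'_{tu}$. All conclusions hold except with probability $4(T+1)^2e^{-b/2}$. Put $\eta=2\xi+2re^{-b/2}$.

Fix $t$. For $y,y'\subseteq V$, write $x=Py$, $x'=Py'$ and $\rho_u=\Pr[\tau'_{tu}\text{ separates }y,y']$. Then
$$\min(1,d_{tu}(x,x'))\le\rho_u+\eta. \tag{2}$$

**Step 1: coarse scores.** For a head with scores $A_u$ at position $t$, define
$$\hat A_u(\cdot)=A_u(K_{tu}(\cdot)),\qquad\beta_u=A_u-\hat A_u .$$
The function $\hat A_u$ is computed by $\sigma_{tu}$ and does not depend on $\pi$. By Lemma 6(a) and (G1), we have $|\beta_u|\le1/4+2\xi\le1/2$ on subsets of $\Pi$. We claim that
$$|\beta_u(x)-\beta_u(x')|\le\rho_u+\eta. \tag{3}$$
The left side is at most $1$. If $\sigma_{tu}$ separates $x,x'$, then $\rho_u=1$ and (3) holds. Otherwise the left side equals $|A_u(x)-A_u(x')|$. By (G1) it is then at most $\min(1,d_{tu}(x,x'))$, and (2) applies.

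**Step 2: reweighting.** Let $\hat\alpha$ be the softmax of the coarse scores, and let $a_u=\hat\alpha_ue^{\beta_u}$. Then $\alpha=a/\|a\|_1$ and $\|a\|_1\ge e^{-1/2}$, so $\alpha_u\le e\,\hat\alpha_u$. By (3),
$$\mathrm{TV}(\alpha,\alpha')\le\frac{\|a-a'\|_1}{\|a\|_1}\le e\Big(\sum_u\hat\alpha_u(\rho_u+\eta)+2\,\mathrm{TV}(\hat\alpha,\hat\alpha')\Big).$$
By (2), $\sum_u\alpha_ud^{\ell-1}_u\le e\sum_u\hat\alpha_u(\rho_u+\eta)$. Adding the two bounds gives
$$W_{h,t}\le2e\Big(\mathrm{TV}(\hat\alpha,\hat\alpha')+\sum_u\hat\alpha_u\rho_u+\eta\Big). \tag{4}$$

**Step 3: from soft to hard attention.** Draw a head $h\sim\lambda$ and independent standard Gumbel variables $G_u$. Let $J(x)$ be the visible position that maximizes $\hat A_u(x)+G_u$, with ties going to the smallest $u$. The Gumbel-max identity (see Maddison et al., 2014) states that, given $h$, the position $J(x)$ has law $\hat\alpha(x)$.

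For fixed $(h,G)$, list all pairs consisting of a visible $u$ and a leaf of $\sigma_{tu}$. Order them by decreasing $\hat A_u+G_u$, with the same tie rule. Each pair is a term with $|Q^+|\le b$ and $|Q^-|\le R$. The first satisfied term determines $J$, and the list does not depend on $\pi$.

Call $(h,G)$ *good* if the tree of Lemma 7 exists for this list. By Lemma 7 and Markov's inequality, except with probability $e^{-b/2}$ over $\pi$, the pair $(h,G)$ is good with probability at least $1-e^{-b/2}$. We assume this for every $t$. The total failure probability is at most $5(T+1)^2e^{-b/2}$.

**Step 4: the new cover.** Define a random tree as follows, using independent randomness at each stage. Draw $(h,G)$ and run $\tau'_{tt}$. If $(h,G)$ is good, run the tree of Lemma 7 to find $J$, and then run $\tau'_{tJ}$. This tree does not depend on $y,y'$, and its $b$-depth is at most $3b^2+4b\le4b^2$.

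Let $q$ be the probability that it separates $y,y'$. Its three stages give, in order,
$$q\ge\rho_t,$$
$$q+e^{-b/2}\ge\Pr[J(x)\ne J(x')]\ge\sum_h\lambda_h\mathrm{TV}(\hat\alpha_h,\hat\alpha'_h),$$
$$q+e^{-b/2}\ge\mathbb E\,\rho_{J(x)}=\sum_h\lambda_h\sum_u\hat\alpha_{h,u}\,\rho_u .$$
For the last line, note that if the earlier stages do not separate $y,y'$, then both inputs continue with $\tau'_{tJ(x)}$.

By (2), $d^{\ell-1}_t\le q+\eta$. Insert these bounds and (4) into (G2). Since $2e^{-b/2}\le\eta$,
$$d^\ell_t\le\Lambda\big(q+\eta+2e\,(2q+2e^{-b/2}+\eta)\big)\le(1+4e)\Lambda(q+\eta)\le12\Lambda q+12\Lambda\eta .$$
This is the claimed cover. ∎

## Appendix C. Proof of the Main Theorem and Corollaries

### C.1 Proof of Lemma 4

**Parameters.** Put $(r_0,s_0)=(1,1)$, and $(r_\ell,s_\ell)=(12\Lambda,4b^2)$ for $\ell\ge1$. Define
$$N_\ell=\lceil3200\,b^4r_{\ell-1}s_{\ell-1}\rceil,\qquad n_0=1,\qquad n_\ell=1+N_\ell n_{\ell-1}.$$
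Then $n_\ell\le3300\,b^4r_{\ell-1}s_{\ell-1}n_{\ell-1}$, and so
$$n_Lr_Ls_L\le(3300\cdot48\,\Lambda b^6)^L\le\Gamma/6. \tag{5}$$
Let $M=\lfloor n/n_L\rfloor\ge n/(2n_L)$.

**The forest.** Let $V_L=[M]$ and $V_{\ell-1}=V_\ell\times[N_\ell]$, where $(v,j)$ is the $j$-th child of $v$. Roots are *positive*, and each child has the sign opposite to its parent's. All nodes in the tree of root $i$ carry the label $c_i=1+(i\bmod k)$.

Given $x\subseteq V_0$, assign a word to each node with label $c$ as follows.

- A leaf outside $x$ has the word $\omega$. A leaf in $x$ has the word $(_c$ if it is positive and $)_c$ if it is negative.
- A positive internal node has $(_c$ followed by the words of its children.
- A negative internal node has the words of its children followed by $)_c$.

Let $w(x)$ be the concatenation of the root words, padded with $\omega$ to length $n$. Each token of $w(x)$ depends on at most one bit of $x$.

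Draw a uniform $i^*\in[M]$ and independent projections $P_\ell$ from subsets of $V_\ell$ to subsets of $V_{\ell-1}$. Set $y^L=\{i^*\}$ and $y^{\ell-1}=P_\ell y^\ell$, and let $w=w(y^0)$. Call the nodes in the sets $y^\ell$ *active*. An active internal node has no active child, and an inactive one has exactly one.

**Validity.** We claim that the word of a node in $V_\ell$ describes a walk of stack heights of the following kind.

- If the node is inactive, the walk goes from $0$ to $0$ within $[0,\ell]$.
- If it is active and positive, the walk goes from $0$ to $1$ within $[0,\ell+1]$.
- If it is active and negative, the walk goes from $1$ to $0$ within $[0,\ell+1]$.

This is clear for leaves. A positive internal node first rises to $1$, and it returns to $0$ exactly if it has an active child. An active negative node starts at $1$, and an inactive negative node reaches $1$ through its active child. In both cases the final bracket leads to $0$. Inactive children start at height $0$ or $1$, so all children stay within $[0,\ell]$. This proves the claim.

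Each root word uses a single label and never drops below its starting height. Therefore $w$ is a trace of depth at most $L+1$, and its final stack is the single label $c_{i^*}$.

**Collapse.** Let $Z_0(x)=w_-\,w(x)\,w_+$ and $Z_\ell=Z_{\ell-1}\circ P_\ell$. Through $Z_0$, each $d^0_t$ is $(1,1,0)$-covered, by querying the bit on which token $t$ depends. Define $\xi_0=0$ and
$$\xi_\ell=24\Lambda(\xi_{\ell-1}+r_{\ell-1}e^{-b/2}).$$
We have $e^{-b/2}\le T^{-5}$ and $\Gamma\le T$. By induction, $\xi_\ell\le(48\Lambda)^\ell e^{-b/2}\le T^{-4}\le1/8$ for $\ell\le L$.

Apply Lemma 3 for $\ell=1,\dots,L$, each time conditionally on $P_1,\dots,P_{\ell-1}$. Except with probability $5L(T+1)^2T^{-5}\le20T^{-2}$, the function $d^L_t$ through $Z_L$ is $(r_L,s_L,\xi_L)$-covered.

Fix projections for which this holds. The index $i^*$ is still uniform. A tree separates $\{i^*\}$ from $\emptyset$ only if it queries $i^*$ on input $\emptyset$, and on that input it makes at most $s_L$ queries. By (G3),
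$$\mathbb E_{i^*}\,\mathrm{TV}\big(p_t(Z_L(\{i^*\})),\,p_t(Z_L(\emptyset))\big)\le\frac{r_Ls_L}{M}+\xi_L .$$
The distribution $p_t(Z_L(\emptyset))$ does not depend on $i^*$, and each value of $c_{i^*}$ has probability at most $1/k+1/M$. By (5), the overall success probability is at most
$$\frac1k+\frac{1+r_Ls_L}{M}+\frac{21}{T^2}\ \le\ \frac1k+\frac{2\Gamma}{3n}+\frac{21}{T^2}\ \le\ \frac1k+\frac\Gamma n .\qquad∎$$

### C.2 Proof of Theorem 1

The bound (UB) follows by integrating Lemma 2.

For (LB) we may assume $\Delta<1$, so that $\Gamma\le T/4$. Draw a depth $D\sim\nu$. If $D\le L$, output any fixed trace of depth $D$. If $D>L$, output $w_-w$, where $w$ comes from Lemma 4 with $n=\lceil T/2\rceil$. The prefix $w_-$ consists of $D$ opening brackets, their $D$ closing brackets, and enough copies of $\omega$ to reach length $\lfloor T/2\rfloor$.

This trace has depth exactly $D$, so the resulting measure lies in $\mathcal M(\nu)$. Conditionally on any $D>L$, the risk is at least
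$$1-\frac1k-\frac{2\Gamma}{T}\ \ge\ \Big(1-\frac1k\Big)\Big(1-\frac{4\Gamma}T\Big)\ \ge\ \Big(1-\frac1k\Big)(1-\Delta).\qquad∎$$

### C.3 Proofs of the Corollaries

**Corollary 1.** For each depth $2\le j\le D$, use the measure of Appendix C.2 for depth $j$, with $j-1$ layers and gain $T^{1/D}$. Its value of $\Delta$ is $O(T^{-1/D}\log^{6D}T)=o(1)$. For depth $1$ use any fixed trace. Mix these measures according to $\nu$.

A model with $L<j$ layers can be extended to $j-1$ layers by identity layers without increasing its gain. Its risk on the depth-$j$ component is therefore at least $1-1/k-o(1)$. The reverse inequality follows from (UB). ∎

**Corollary 2.** The upper bound is Lemma 2. If $L^*<D$, apply (LB) with $\nu=\delta_D$. It gives $(1-\Delta)/2\le1/4$, so $(C\Lambda\log^6T)^{L^*}\ge T/2$. ∎

**Corollary 3.** We may assume $j\Delta<1$. Then $n=\lfloor T/(2j)\rfloor-1$ satisfies $n\ge T/(4j)\ge\Gamma$. In Appendix C.2, replace $w$ by $j$ independent copies of length $n$. Follow each copy except the last by its missing closing bracket, and pad $w_-$ to restore the length $T$.

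By causality, the prediction at the end of a copy does not depend on later tokens. Conditionally on the earlier copies, Lemma 4 bounds its expected probability of being correct by $1/k+\Gamma/n\le1/k+j\Delta$. Taking conditional expectations from the last copy to the first bounds the expected product by $(1/k+j\Delta)^j$. ∎

**Corollary 4.** Depths are integers, so every coupling moves the target mass on $\chi_1>L$ by at least $1$. Hence $\mu_{\rm tgt}(\chi_1>L)\le W_1(\mu_{\rm src},\mu_{\rm tgt})$, and Lemma 2 gives the first claim.

For the converse, let $\mu_{\rm tgt}$ be the law of Lemma 4 with $n=T$. It has the stated risk. Given a trace from this law, replace every stack height $L+1$ by $L-1$. Label the opening brackets of the new walk arbitrarily and the closing brackets to match. Let $\mu_{\rm src}$ be the resulting law, which is supported on $\chi_1\le L$.

The endpoints of the walk and its evaluation steps are unchanged, so all three token counts are unchanged. The maximum height changes by at most $1$, and the mean and standard deviation change by at most $2$ each. This coupling gives $W_1\le\sqrt{1+4+4}=3$. ∎
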